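# Diffusion over Causal Abstraction Networks: A Short Variational Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a causal abstraction network (CAN), agents hold probability distributions on spaces of different dimensions and repeatedly mix them along the edges of a graph. The main theorem of D'Acunto, Di Lorenzo and Barbarossa states that, on a consistent CAN, this diffusion converges to a global section whose moments are described by the kernel of a connection Laplacian.

We give a short proof based on one energy, which is strictly convex under mixing and cannot increase under a linear contraction. Its minimizer on the closure of a trajectory is a global section, and the trajectory converges to it. The argument uses no spectral theory and no analysis of walks. It gives convergence in the 2-Wasserstein metric for all initial distributions with finite second moments, without the flatness assumption added in a later revision of that work. The printed statement needs three repairs, and we show by counterexamples that each is forced.

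## 1 Introduction

Agents that model one phenomenon at different resolutions need a way to pool what they know. One may describe an economy firm by firm, for instance, while another sees only sectors. The *causal abstraction network* (CAN) of D'Acunto et al. (2025) relates such agents by linear abstraction and embedding maps. At each step, an agent replaces its distribution by a mixture of its own and the translated distributions of its neighbors. The main theorem of that work asserts that this process settles on a *global section*, a state in which all neighbors agree.

For vector-valued signals, results of this kind follow from the decay of a quadratic energy. For distributions, the two obvious candidates fail. The second moment cannot increase under abstraction, but it is affine under mixing and so does not detect disagreement. The Gaussian kernel energy is strictly convex under mixing, but abstraction can increase it. We observe that a suitable sum of the two has both good properties. The theorem then follows from the equality case of Jensen's inequality.

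**Roadmap.** Sec. 2 reviews earlier work, Sec. 3 lists our contributions, and Sec. 4 fixes the setting. Sec. 5 states the results and examines their hypotheses. Secs. 6 and 7 discuss limitations and open questions. All proofs are in App. A.

## 2 Related Works

The proof of D'Acunto et al. (2025, Sec. 6.6 and App. A) treats means and covariances separately. It builds a block matrix for each, the second by a Kronecker lift. It then bounds both spectra with the block Gershgorin theorem and relates both matrices to normalized Laplacians. This addresses two moments, which do not determine a mixture.

The closest work is the revision of that paper (D'Acunto et al., 2026). It strengthens consistency by a global flatness condition. It then establishes 2-Wasserstein convergence to the initial distributions, projected onto a latent space and averaged with stationary weights. The idea of flatness, the use of the Wasserstein metric and this form of the limit are due to that revision. We compare with its announced statement and have not examined its proof.

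With identity maps, the diffusion is the opinion pooling of DeGroot (1974). Hansen and Ghrist (2021) prove convergence of diffusion on sheaves of vector spaces. Bishop and Doucet (2021) and Jung and Jung (2025) study consensus through Wasserstein barycenters on a common space, the latter using a Jensen inequality for the second moment. Ribeiro et al. (2026) note that, for orthogonal maps, a Gaussian extends to a global section when transport around every cycle preserves it. Example 1 uses the same mechanism.

Two of our ingredients are classical. Combining a Lyapunov function with a compact orbit is the invariance principle of LaSalle (1976); for nonexpansive dynamics see Edelstein (1964) and Dafermos and Slemrod (1973). The Fourier representation of the Gaussian kernel energy is standard in the theory of kernel embeddings (Sriperumbudur et al., 2010). To our knowledge, the energy in Eq. (4) and its use for this problem are new.

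## 3 Contributions

We make three contributions.

- *(i)* We prove convergence to a global section from one elementary lemma and three short steps (Thm. 2). Flatness is not needed.
- *(ii)* On flat networks, we read off the limit and its covariances from a conserved quantity (Thm. 4).
- *(iii)* We determine how far the printed statement is true. Flatness is necessary and sufficient for its covariance claim (Thm. 4 and Prop. 5). Its hypothesis on the weights gives convergence to a fixed point, which for degenerate weights need not be a global section (Prop. 6).

No lemma or theorem from either version of the source is used.

## 4 Background

**Causal abstraction networks.** Fix a connected graph on $[N]$, $N\ge2$, and write $i\sim j$ for adjacency. Node $i$ carries the Euclidean space $\mathbb R^{d_i}$. Each edge has a fine endpoint $i$, a coarse endpoint $j$, and an embedding $V_{ij}\in\mathbb R^{d_i\times d_j}$, whose transpose is the abstraction.

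*Consistency* requires that embedding followed by abstraction be the identity. We assume it throughout and need it only on single edges: $V_{ij}^\top V_{ij}=I$. Set
$$T_{ij}=V_{ij},\qquad T_{ji}=V_{ij}^\top,\qquad T_{ii}=I .$$
All these matrices have operator norm at most $1$.

The connection Laplacian $\mathbb L$ has quadratic form $\sum_{\text{edges}}|x_i-V_{ij}x_j|^2$. By consistency,
$$\ker\mathbb L=\{x: x_i=T_{ij}x_j\text{ for all ordered pairs } i\sim j\}. \tag{1}$$
Its normalization is $\widetilde{\mathbb L}=\mathbb D^{-1/2}\mathbb L\,\mathbb D^{-1/2}$, where $\mathbb D$ has diagonal blocks $\deg(i)I$.

**Global sections.** Let $\mathcal C$ be the set of tuples $\chi=(\chi_1,\dots,\chi_N)$, where $\chi_i$ is a distribution on $\mathbb R^{d_i}$ with finite second moment. It contains all tuples of finite Gaussian mixtures, degenerate ones included. Write $T\sharp\nu$ for the law of $TX$ when $X\sim\nu$. A *global section* satisfies $\chi_i=V_{ij}\sharp\chi_j$ on every edge. By consistency, this is equivalent to
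$$\chi_i=T_{ij}\sharp\chi_j\quad\text{for all ordered pairs } i\sim j. \tag{2}$$

**Diffusion.** The dynamics is $\chi(t+1)=F\chi(t)$, with
$$(F\chi)_i=\sum_j p_{ij}\,T_{ij}\sharp\chi_j . \tag{3}$$
Here $P=(p_{ij})$ is row-stochastic, and $p_{ij}=0$ unless $j=i$ or $j\sim i$. The source denotes the diagonal entries by $a_{ii}$ and the others by $b_{ij}$ or $c_{ij}$. Every global section is a fixed point of $F$.

We call the edges *active* if $p_{ij}>0$ for all ordered pairs $i\sim j$. This holds when the source's hyper-parameters are nondegenerate: $\lambda_i<1$, $0<\alpha_e<1$ and $\beta_{i,e}>0$. In that case $P$ is irreducible, so it has a stationary probability vector $\pi$ with positive entries: $\sum_i\pi_ip_{ij}=\pi_j$.

**Wasserstein metric.** The quantity $W_2^2(\nu,\nu')$ is the infimum of $\mathbb E|X-X'|^2$ over all couplings of $\nu$ and $\nu'$. We give $\mathcal C$ the metric $\rho(\chi,\chi')=\max_iW_2(\chi_i,\chi_i')$ and use two textbook facts about distributions on $\mathbb R^d$.

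- **(W1)** Convergence in $W_2$ implies convergence of the integral of every continuous function of at most quadratic growth (Villani, 2009, Def. 6.8 and Thm. 6.9).
- **(W2)** A family with $\sup_\nu\int_{|x|>R}|x|^2\,d\nu\to0$ as $R\to\infty$ is relatively compact for $W_2$ (Ambrosio et al., 2008, Prop. 7.1.5).

**The source's theorem.** Assume Gaussian mixture data, $p_{ii}\neq0$ for all $i$, and the existence of a fixed point. D'Acunto et al. (2025) make three claims.

- **(C1)** The diffusion converges to a global section.
- **(C2)** The limiting mean at each node $i$ is the $i$-th block of a vector in $\ker\widetilde{\mathbb L}$.
- **(C3)** The limiting covariance at node $i$ is given by the matrices $\frac12(u_i^au_i^{b\top}+u_i^bu_i^{a\top})$, formed from a basis $u^1,\dots,u^k$ of that kernel.

As printed, the statement is false in three respects. Claim (C1) needs a condition on the off-diagonal weights. Claim (C3) must refer to the *linear span* of those matrices, and even then it needs flatness. Sec. 5.4 justifies each repair.

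## 5 The Diffusion of Causal Knowledge

We introduce the energy (Sec. 5.1), deduce convergence (Sec. 5.2), identify the limit (Sec. 5.3), and examine the hypotheses (Sec. 5.4).

### 5.1 An energy for distributions

For a distribution $\nu$ with finite second moment, let $X,Y$ be independent with law $\nu$ and define
$$H(\nu)=\mathbb E\Big[\,|X+Y|^2+|X-Y|^2+e^{-|X-Y|^2}\Big]. \tag{4}$$
The same formula is used in every dimension.

**Lemma 1.** *(i) If $\|T\|\le1$, then $H(T\sharp\nu)\le H(\nu)$. (ii) $H$ is $W_2$-continuous and strictly convex with respect to mixtures.*

*Proof.* See App. A.

### 5.2 Convergence to global sections

**Theorem 2.** *Suppose that $p_{ii}>0$ for all $i$ and that the edges are active. For every $\chi(0)\in\mathcal C$, the diffusion converges in $W_2$ to a global section $\chi^\star$. The means and covariances converge to those of $\chi^\star$, which satisfy $\mu^\star\in\ker\mathbb L$ and $\Sigma_i^\star=V_{ij}\Sigma_j^\star V_{ij}^\top$ on every edge.*

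*Proof.* See App. A.

This gives (C1). It also gives (C2), because $\deg(i)^{-1/2}\,\mathbb D^{1/2}\mu^\star$ lies in $\ker\widetilde{\mathbb L}$ and has $i$-th block $\mu_i^\star$. Starting the diffusion at a fixed point shows that the fixed points in $\mathcal C$ are exactly the global sections, which is a separate theorem in the source.

### 5.3 The limit on flat networks

For $x,y\in\ker\mathbb L$, the number $\langle x_i,y_i\rangle$ does not depend on $i$, since the embeddings are isometries and the graph is connected. It therefore defines an inner product on $\ker\mathbb L$. Choose an orthonormal basis $u^1,\dots,u^k$ for it and set $U_i=[u_i^1,\dots,u_i^k]$. By Eq. (1) and $T_{ij}^\top=T_{ji}$,
$$U_i^\top U_i=I_k,\qquad T_{ij}U_j=U_i,\qquad U_i^\top T_{ij}=U_j^\top . \tag{5}$$
For a walk $\gamma=(i_0,\dots,i_m)$, write $T_\gamma=T_{i_mi_{m-1}}\cdots T_{i_1i_0}$.

**Definition 3 (Flatness).** A vector $x\in\mathbb R^{d_i}$ is *persistent* if $|T_\gamma x|=|x|$ for every walk $\gamma$ starting at $i$. The CAN is *flat* if, at every node $i$, each persistent $x$ satisfies $T_\gamma x=x$ for all closed walks $\gamma$ at $i$.

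**Theorem 4.** *If the CAN in Thm. 2 is flat, then*
$$\chi_i^\star=U_i\sharp\bar\nu,\qquad\text{where}\quad\bar\nu=\sum_j\pi_j\,U_j^\top\sharp\chi_j(0). \tag{6}$$

*Proof.* See App. A.

If $C$ is the covariance of $\bar\nu$, then
$$\Sigma_i^\star=U_iCU_i^\top=\sum_{a,b\in[k]}C_{ab}\,\tfrac12\big(u_i^au_i^{b\top}+u_i^bu_i^{a\top}\big). \tag{7}$$
This is (C3) with explicit coefficients, since passing from $\ker\mathbb L$ to $\ker\widetilde{\mathbb L}$ only rescales the blocks at node $i$ by $\sqrt{\deg(i)}$.

Eq. (6) also shows that finite Gaussian mixtures converge to finite Gaussian mixtures. Moreover, the global sections of a flat CAN in $\mathcal C$ are exactly the tuples $(U_i\sharp\nu)_i$. Sections other than the point masses at zero therefore exist if and only if $k>0$, and $k\le\min_id_i$ by Eq. (5). This recovers the source's existence criterion for flat CANs.

### 5.4 Role of the hypotheses

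**The linear span.** The matrix $\frac12(uv^\top+vu^\top)$ is indefinite when $u,v$ are linearly independent, so it can be a covariance only if its rank is at most one. Yet on a single edge, $N(0,I_2)$ and its embedding form a global section with covariances of rank two. Hence (C3) cannot mean membership in the list of matrices. We read it as membership in their span, in line with the source's proof, which presents them as a basis.

**Flatness.** No weaker structural condition yields (C3).

**Proposition 5.** *(i) If (C3) holds for all Gaussian initial data, the CAN is flat. (ii) Every tree is flat. So is every CAN in which all nodes are reachable from node $N$ along embeddings, with composites $V_{iN}$ independent of the path.*

*Proof.* See App. A.

Path independence is part of the source's functorial definition of a CAN, so part (ii) covers all the networks in its examples and experiments. By part (i), any hypothesis that guarantees Eq. (6) for all initial data implies Def. 3. Consistency alone does not.

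> **Example 1.** Let $E_d:\mathbb R^d\to\mathbb R^{d+1}$ replace the last coordinate $z$ by the pair $(z/\sqrt2,z/\sqrt2)$, and let $S$ swap the coordinates of $\mathbb R^2$. Take $(d_1,d_2,d_3,d_4)=(5,4,3,2)$ and the four edges
> $$V_{13}=E_4E_3,\quad V_{14}=E_4E_3E_2,\quad V_{23}=E_3,\quad V_{24}=E_3E_2S .$$
> Each matrix has orthonormal columns and one nonzero entry per row, and no two embeddings are consecutive. This is therefore a consistent CAN in the sense of D'Acunto et al. (2025).
>
> A kernel vector is determined by $x_4$. The edges at node 1 force $x_3=E_2x_4$, and those at node 2 then force $Sx_4=x_4$. Thus $k=1$, and (C3) allows only covariances of rank at most one. However,
> $$\chi_4=N(0,I_2),\quad\chi_3=E_2\sharp\chi_4,\quad\chi_2=E_3\sharp\chi_3,\quad\chi_1=E_4\sharp\chi_2$$
> is a global section, because $S\sharp\chi_4=\chi_4$. Its covariances have rank two.

**Active edges.** The source allows $\lambda_i=1$ for all $i$. Then $p_{ii}=1$ and $F$ is the identity, so (C1) fails whenever $\chi(0)$ is not already a global section. Under the printed hypothesis alone, our argument still gives convergence.

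**Proposition 6.** *If $p_{ii}>0$ for all $i$, the diffusion converges in $W_2$ to a fixed point of $F$ from every $\chi(0)\in\mathcal C$.*

*Proof.* See App. A.

For such weights, (C1) therefore holds throughout $\mathcal C$ exactly when every fixed point is a global section. Whenever the limit is a global section, (C2) holds, and so does (C3) on flat CANs, because their proofs do not use the positivity of $\pi$.

## 6 Discussion

The proof is short because it does not construct the limit in advance. A minimizer exists by compactness, and strict convexity forces it to satisfy every edge relation at once. There is no need to locate eigenvalues, to follow moments separately, or to estimate products of maps along walks. The Laplacian and flatness enter only afterwards, to describe a limit already known to exist.

The argument has two limitations. Compactness gives no rate of convergence, although the source's theorem claims none either. In addition, Lem. 1(i) uses the linearity of the maps.

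## 7 Conclusions and future works

One energy shows that diffusion over a consistent CAN with nondegenerate weights converges to a global section. The kernel of the connection Laplacian describes all such limits precisely when the network is flat. Natural next questions are quantitative rates on non-flat networks and extensions to time-varying weights or nonlinear abstractions.

## Appendix A. Proofs

**Lemma 1 (restated).** *(i) If $\|T\|\le1$, then $H(T\sharp\nu)\le H(\nu)$. (ii) $H$ is $W_2$-continuous and strictly convex with respect to mixtures.*

*Proof.* (i) Applying $T$ increases neither $|X+Y|$ nor $|X-Y|$, and $s\mapsto s+e^{-s}$ is increasing on $[0,\infty)$.

(ii) Let $\hat\nu$ be the characteristic function of $\nu$, and let $g=N(0,2I)$, so that $\hat g(v)=e^{-|v|^2}$. The parallelogram law and Fubini's theorem give
$$H(\nu)=4\int|x|^2\,d\nu+\|\hat\nu\|_{L^2(g)}^2 .$$
Both terms are continuous, by (W1) and dominated convergence. The first is affine in $\nu$. The second is strictly convex, because a squared Hilbert norm is strictly convex and $\nu\mapsto\hat\nu\in L^2(g)$ is affine and injective. ∎

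**Theorem 2 (restated).** *If all $p_{ii}>0$ and the edges are active, the diffusion converges in $W_2$ to a global section $\chi^\star$. The means and covariances converge, with $\mu^\star\in\ker\mathbb L$ and $\Sigma_i^\star=V_{ij}\Sigma_j^\star V_{ij}^\top$.*

*Proof.* **Compactness.** Take a coupling of $\chi_j$ and $\chi_j'$ for each $j$, apply $T_{ij}$ to both coordinates, and mix with weights $p_{ij}$. Since $\|T_{ij}\|\le1$, this yields
$$W_2^2\big((F\chi)_i,(F\chi')_i\big)\le\sum_jp_{ij}\,W_2^2(\chi_j,\chi_j'). \tag{8}$$
Hence $F$ is nonexpansive for $\rho$. Also because $\|T_{ij}\|\le1$, the tail $\max_i\int_{|x|>R}|x|^2\,d\chi_i(t)$ is nonincreasing in $t$ for each $R$. By (W2), the closure $\Omega$ of $\{\chi(t):t\ge0\}$ is compact. By continuity, $F(\Omega)\subseteq\Omega$.

**Minimization.** Let $\chi^\star$ minimize the continuous function $\Phi(\chi)=\sum_i\pi_iH(\chi_i)$ on $\Omega$. Minimality, convexity, Lem. 1(i) and stationarity of $\pi$ give, in this order,
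$$\Phi(\chi^\star)\le\Phi(F\chi^\star)\le\sum_{i,j}\pi_ip_{ij}H(T_{ij}\sharp\chi_j^\star)\le\sum_{i,j}\pi_ip_{ij}H(\chi_j^\star)=\Phi(\chi^\star).$$
So equality holds throughout. Fix $i$. Since $\pi_i>0$, strict convexity forces all the distributions $T_{ij}\sharp\chi_j^\star$ with $p_{ij}>0$ to coincide. One of them is $\chi_i^\star$, because $p_{ii}>0$. As the edges are active, Eq. (2) holds, and $\chi^\star$ is a global section.

**Convergence.** Since $F\chi^\star=\chi^\star$, the distance $\rho(\chi(t),\chi^\star)$ is nonincreasing. Its infimum is $0$ because $\chi^\star\in\Omega$. Thus $\chi(t)\to\chi^\star$. Means and covariances converge by (W1), and taking moments in $\chi_i^\star=V_{ij}\sharp\chi_j^\star$ gives the stated relations. ∎

**Theorem 4 (restated).** *On a flat CAN, $\chi_i^\star=U_i\sharp\bar\nu$, where $\bar\nu=\sum_j\pi_j\,U_j^\top\sharp\chi_j(0)$.*

*Proof.* **Conservation.** By Eq. (5), for every $\chi$,
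$$\sum_i\pi_i\,U_i^\top\sharp(F\chi)_i=\sum_{i,j}\pi_ip_{ij}\,U_j^\top\sharp\chi_j=\sum_j\pi_j\,U_j^\top\sharp\chi_j .$$
Passing to the limit along the trajectory gives $\sum_i\pi_i\,U_i^\top\sharp\chi_i^\star=\bar\nu$. By Eqs. (2) and (5), $U_i^\top\sharp\chi_i^\star$ is the same at adjacent nodes. It therefore equals $\bar\nu$ at every node.

**Support.** The isometry $V_{ij}$ maps $\operatorname{supp}\chi_j^\star$ onto $\operatorname{supp}\chi_i^\star$, and $V_{ij}^\top$ is its inverse between these sets. Hence, at any node $n$, every $x\in\operatorname{supp}\chi_n^\star$ is persistent.

Let $\gamma,\gamma'$ be walks from $n$ to $i$. Then $T_{\gamma'}^\top T_\gamma$ is the transport along a closed walk, so flatness gives $\langle T_{\gamma'}x,T_\gamma x\rangle=|x|^2$. Both vectors have norm $|x|$, so they are equal. Thus $x_i:=T_\gamma x$ is well defined, satisfies Eq. (1), and has $x_n=x$. It follows that $x\in\operatorname{Im}U_n$, and therefore
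$$\chi_n^\star=(U_nU_n^\top)\sharp\chi_n^\star=U_n\sharp\bar\nu.\qquad∎$$

**Proposition 5 (restated).** *(i) If (C3) holds for all Gaussian initial data, the CAN is flat. (ii) Trees are flat, and so are CANs with path-independent composite embeddings $V_{iN}$ from node $N$ to every node.*

*Proof.* If $\|T\|\le1$, then $I-T^\top T$ is positive semidefinite, so
$$|Tx|=|x|\iff T^\top Tx=x. \tag{9}$$

(i) By Eq. (9), the persistent vectors at $i$ form a subspace $\Psi_i$. For $i\sim j$, concatenating walks shows that $T_{ij}$ maps $\Psi_j$ isometrically into $\Psi_i$. By symmetry the dimensions agree, so this map is onto. The standard Gaussians on the subspaces $\Psi_i$ thus form a global section, which is its own limit. Its covariance at $i$ has range $\Psi_i$, so (C3) forces $\Psi_i\subseteq\operatorname{Im}U_i$. Closed walks fix $\operatorname{Im}U_i$ pointwise by Eq. (5).

(ii) Let $x$ be persistent at $n$. In a tree, every nontrivial closed walk contains a backtrack $(j,i,j)$. By Eq. (9), deleting it does not change the image of $x$. Induction on the length gives $T_\gamma x=x$.

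In the second case, put $y=V_{nN}^\top x$. Persistence and Eq. (9) give $x=V_{nN}y$. So $x$ is a block of the kernel vector $(V_{iN}y)_i$, and closed walks fix it by Eq. (1). ∎

**Proposition 6 (restated).** *If all $p_{ii}>0$, the diffusion converges in $W_2$ to a fixed point of $F$.*

*Proof.* Choose a stationary vector $\pi$ that is positive on all recurrent states of $P$, by averaging the stationary vectors of the recurrent classes. The first two steps in the proof of Thm. 2 give $\chi^\circ\in\Omega$ with $(F\chi^\circ)_j=\chi_j^\circ$ for every recurrent $j$. Iterating Eq. (8),
$$W_2^2\big((F^{t+1}\chi^\circ)_i,(F^t\chi^\circ)_i\big)\le\sum_{j\text{ transient}}(P^t)_{ij}\,W_2^2\big((F\chi^\circ)_j,\chi_j^\circ\big).$$
The right side tends to $0$, since $(P^t)_{ij}\to0$ for transient $j$. Any cluster point of $(F^t\chi^\circ)_t$ in the compact set $\Omega$ is therefore a fixed point. The distance from $\chi(t)$ to this point is nonincreasing and has infimum $0$. ∎
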